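\documentclass[a4paper,DIV=11]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\exampleSymbol}{\leavevmode\unskip\nobreak\hfill\quad$\triangle$}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Nodal rigidity of Slater kernels \\ and the limits of product and quotient representations in two and more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
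\maketitle

\begin{abstract}
We show that, for at least three particles in at least two dimensions, the zeros of the Slater determinant of a real, continuous, strictly positive definite kernel determine the kernel up to rescaling and signs. In particular, we prove that a quotient of two such determinants can be positive definite only if its feature space is one-dimensional. These quotients were proposed by Klus, Gelß, Nüske, and No\'e as a cheap substitute for the permanent. It follows that universal ones exist if and only if the particles move on a line or there are at most two of them. Furthermore, for kernels that are analytic off the diagonal, we prove that outside these two cases no finite product or quotient of Slater determinants approximates the symmetric Gaussian kernel better, in the uniform norm, than a constant function. Examples illustrate the role of the assumptions.
\end{abstract}

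\section{Introduction}

A kernel $k$ for one particle gives rise to two kernels for $d$ identical particles: the determinant of the matrix $\big(k(x_i,y_j)\big)_{i,j=1}^d$, which is antisymmetric, and its permanent, which is symmetric. Klus, Gelß, Nüske, and No\'e \cite{KGNN21} showed that both inherit universality from $k$. The determinant costs $\mathcal{O}(d^3)$ operations, whereas permanents are hard to compute in general \cite{Valiant79} and are usually approximated by sampling \cite{JSV04} or message passing \cite{HJ09}. Since the quotient of two antisymmetric functions is symmetric, it is suggested in \cite[Section~4.4]{KGNN21} to use a quotient of two determinants instead. The idea is illustrated there for two particles on a line and proposed for higher-dimensional problems, and the universality of such quotients is left open. A classical result supports the proposal: Borchardt's identity \cite{Borchardt57} writes the permanent of a Cauchy matrix exactly as a quotient of two determinants. Its range of validity is studied in \cite{CL60,CAAM23}, where the numerator is always the determinant of the entrywise square, and polynomial perturbations of Cauchy matrices were recently treated in \cite{Anwar26}. For particles in the plane or in space, the denominator vanishes at configurations without collisions by the Mairhuber--Curtis theorem \cite[Chapter~2]{Wendland04}. This alone is no obstruction, because the numerator may have the same zeros, and for two particles this can always be arranged. The question is therefore how much the zeros of a Slater determinant reveal about the underlying kernel. These nodal sets are studied in quantum Monte Carlo, with emphasis on their topology \cite{Ceperley91,Mitas06}, and they also matter when antisymmetric functions are built from symmetric ones \cite{Fu26,CR26}. The closest uniqueness result we are aware of is due to Stevens \cite{Stevens19}, who showed that the \emph{values} of all principal minors determine a kernel up to signs. We will be given only the \emph{location of the zeros} of the minors of one fixed order.

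In this work, we determine how far the product and quotient approach can be taken. We consider $d$ particles in a connected open subset of $\R^n$ and single-particle kernels that are real, continuous, and strictly positive definite. For $n\ge2$ and $d\ge3$, our results are:
\begin{itemize}[leftmargin=1em,itemsep=0ex,topsep=0.5ex]
\item If the determinant of $\ell$ vanishes wherever the determinant of $k$ does, then the normalized kernels have the same absolute value (Theorem~\ref{thm:nodal}). No smoothness is assumed.
\item If a quotient of two determinants is positive definite, then it has rank one (Theorem~\ref{thm:quotient}). In all the remaining cases, $n=1$ or $d\le2$, universal quotients exist (Corollary~\ref{cor:dichotomy}).
\item For kernels that are analytic off the diagonal, every finite product of integer powers of determinants has rank one, vanishes at all collisions, or fails to be locally integrable (Theorem~\ref{thm:products}).
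\item We compute the uniform distance from the symmetric Gaussian kernel to the latter class. It is attained by a constant function (Corollary~\ref{cor:distance}).
\end{itemize}

Section~\ref{sec:prelim} introduces the notation and guiding examples. Nodal sets are analyzed in Section~\ref{sec:nodal}, and products and quotients in Section~\ref{sec:quotients}. Applications follow in Section~\ref{sec:applications} and open problems in Section~\ref{sec:conclusion}. Two topological lemmas are proved in the appendices.

\section{Slater kernels and their quotients}
\label{sec:prelim}

We first fix the class of kernels and then recall how the number of particles can be reduced by conditioning.

\subsection{Slater determinants and permanents}

Let $\Omega\subset\R^n$ be non-empty, open, and connected. We write $p,q,r\in\Omega$ for points and $x,y,z$ for tuples of points. A tuple has a \emph{collision} if two of its entries coincide, and $\X\subset\Omega^d$ denotes the set of collision-free $d$-tuples. A \emph{kernel} is a real function of two arguments whose Gram matrices are symmetric and positive semidefinite. Equivalently, it is of the form $\langle\phi(\cdot),\phi(\cdot)\rangle$ for a feature map $\phi$. Balls and discs are open unless stated otherwise.

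\begin{definition}[Admissible and equivalent kernels]
A kernel $k$ on $\Omega$ is \emph{admissible} if it is continuous and strictly positive definite. Its \emph{normalization} is
\begin{equation*}
 \widehat k(p,q)=\frac{k(p,q)}{\sqrt{k(p,p)\,k(q,q)}}.
\end{equation*}
Two admissible kernels are \emph{equivalent}, written $k\sim\ell$, if $\widehat k=\widehat\ell$.
\end{definition}

Every continuous kernel that is universal on compact sets is admissible. For tuples $x$ and $y$, let $k[x,y]$ be the matrix with entries $k(x_i,y_j)$.

\begin{definition}[Slater kernels, cf.~\cite{KGNN21}]
For $x,y\in\Omega^d$, we set
\begin{equation*}
 k_a(x,y)=\frac1{d!}\det k[x,y]\quad\text{and}\quad k_s(x,y)=\frac1{d!}\per k[x,y].
\end{equation*}
The \emph{nodal set} of $k$ is $\mathcal N_d(k)=\{(x,y)\in\Omega^d\times\Omega^d\mid k_a(x,y)=0\}$.
\end{definition}

Normalizing $k$ multiplies $k_a(x,y)$ by $v(x)\,v(y)$ for a positive continuous function $v$. Equivalent kernels thus have the same nodal set.

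\begin{definition}[Quotient kernel]
Let $k$ and $\ell$ be admissible. A kernel $R$ on $\X$ is a \emph{quotient kernel} for $(\ell,k)$ if $\ell_a=R\,k_a$ on $\X\times\X$.
\end{definition}

We do not require $R$ to be continuous, and any value is allowed where the quotient reads $0/0$. A continuous kernel on $\Omega^d$ that is permutation-symmetric in each argument is called \emph{universal} if, for every compact $K\subset\Omega$, its reproducing kernel Hilbert space is dense in the symmetric continuous functions on $K^d$. If $k$ is universal on compact sets, then $k_s$ is universal \cite[Section~4.1]{KGNN21}.

\begin{example}\label{ex:exact}
Let $k^2$ be the pointwise square of $k$. The identity
\begin{equation}\label{eq:borchardt}
 (k^2)_a=d!\,k_s\,k_a
\end{equation}
holds for every $k$ if $d\le2$. For $d=2$, it is the factorization of a difference of two squares. If $n=1$, it holds for all $d$ for the kernel
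\begin{equation*}
 k(p,q)=\sech(p-q)=\frac{2\,e^p e^q}{e^{2p}+e^{2q}}.
\end{equation*}
Indeed, after scaling rows and columns, \eqref{eq:borchardt} becomes Borchardt's identity $\det(c_{ij}^2)=\per(c_{ij})\det(c_{ij})$ for $c_{ij}=1/(s_i+t_j)$, see \cite{Borchardt57}. This kernel has a positive Fourier transform and is hence universal on compact sets \cite{MXZ06}. \exampleSymbol
\end{example}

\begin{example}\label{ex:pole}
Let $k(p,q)=e^{-\|p-q\|^2/2}$ on $\R^2$ and consider three particles at
\begin{equation*}
 x=\big((0,0),(1,0),(0,1)\big),\qquad y=\big((0,0),(\log2,\log3),(\log3,\log5)\big).
\end{equation*}
Up to positive factors, $k_a(x,y)$ and $(k^2)_a(x,y)$ are
\begin{equation*}
 \begin{vmatrix}1&1&1\\1&2&3\\1&3&5\end{vmatrix}=0
 \quad\text{and}\quad
 \begin{vmatrix}1&1&1\\1&4&9\\1&9&25\end{vmatrix}=8.
\end{equation*}
The quotient that is exact for two particles has a pole for three. \exampleSymbol
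\end{example}

We will see that no other choice of kernels repairs this. Three elementary facts will be used repeatedly:
\begin{enumerate}[label=(F\arabic*),itemsep=0ex,topsep=1ex]
\item If $k$ is admissible and $p_1,\dots,p_m$ are distinct, the functions $k(\cdot,p_i)$ are linearly independent on every set that contains these points.
\item If $n\ge2$, removing finitely many points leaves $\Omega$ connected, and the collision-free $m$-tuples form a connected, open, and dense subset of $\Omega^m$.
\item If $n\ge2$, every continuous real function on a ball has an infinite level set. (Either it is constant or an intermediate level set disconnects the ball.)
\end{enumerate}

\subsection{Conditional kernels}

Let $k$ be admissible and $z$ a collision-free $m$-tuple. The \emph{conditional kernel}
\begin{equation*}
 k^z(p,q)=k(p,q)-k[p,z]\,k[z,z]^{-1}k[z,q]
\end{equation*}
is admissible on $\Omega_z=\Omega\setminus\{z_1,\dots,z_m\}$, since its Gram matrices are Schur complements. For tuples $x$ and $y$ of equal length,
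\begin{equation}\label{eq:schur}
 \det k[(x,z),(y,z)]=\det k[z,z]\,\det k^z[x,y].
\end{equation}
The next lemma is the familiar fact that partial correlations determine correlations.

\begin{lemma}\label{lem:conditioning}
Let $k$ and $\ell$ be admissible and fix $m$. If $k^z\sim\ell^z$ for all collision-free $m$-tuples $z$, then $k\sim\ell$.
\end{lemma}

\begin{proof}
Let $G$ and $G'$ be the Gram matrices of $k$ and $\ell$ for $m+2$ distinct points. Pick two of the points, $p$ and $q$, and let $z$ consist of the others. The corresponding $2\times2$ principal submatrix of $G^{-1}$ is the inverse of $k^z[(p,q),(p,q)]$. Thus,
\begin{equation*}
 \frac{(G^{-1})_{pq}}{\sqrt{(G^{-1})_{pp}(G^{-1})_{qq}}}=-\widehat{k^z}(p,q),
\end{equation*}
and likewise for $G'$. It follows that $G'^{-1}=DG^{-1}D$ for a positive diagonal matrix $D$, so that $G'=D^{-1}GD^{-1}$.
\end{proof}

\section{Nodal sets and their rigidity}
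\label{sec:nodal}

In this section, we assume $n\ge2$ and reconstruct a kernel from its nodal set. Three sections of a kernel define a map into the projective plane, and the nodal set records which image points are collinear. This determines the map up to a projective transformation. Positive definiteness then forces the transformation to be diagonal.

\subsection{From zeros to projective transformations}

Given admissible kernels $k$ and $\ell$ and a triple $y\in\Omega^3$, we define
\begin{equation*}
 A_y(p)=\big[k(p,y_j)\big]_{j=1}^3\in\R^3\quad\text{and}\quad B_y(p)=\big[\ell(p,y_j)\big]_{j=1}^3\in\R^3.
\end{equation*}
By a \emph{plane} in $\R^3$ we mean a two-dimensional linear subspace.

\begin{definition}[Following and solid maps]
Let $A$ and $B$ be maps from a common set to $\R^3$. We say that $B$ \emph{follows} $A$ if, for every plane $P$ such that $A^{-1}(P)$ is infinite, $B(A^{-1}(P))$ is contained in a plane. We call $A$ \emph{solid} on a subset $S$ if the cone $\{tA(p)\mid t\in\R,\ p\in S\}$ has an interior point.
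\end{definition}

If $B$ follows $A$, the same is true for their restrictions to any subset.

\begin{lemma}\label{lem:follow}
If $d\ge3$ and $\mathcal N_d(k)\subset\mathcal N_d(\ell)$, then $B_y$ follows $A_y$ for all $y\in\Omega^3$.
\end{lemma}

\begin{proof}
Suppose that $A_y^{-1}(P)$ is infinite and contains points $x_1,x_2,x_3$ whose images under $B_y$ are linearly independent. Extend them to $x\in\X$ with all entries in $A_y^{-1}(P)$. The three columns of $\ell[x,y]$ are independent and the columns of $\ell[x,x]$ span $\R^d$. We can hence append $d-3$ entries of $x$ to $y$ and obtain $y'\in\Omega^d$ with $\ell_a(x,y')\ne0$. But the first three columns of $k[x,y']$ are dependent, so that $k_a(x,y')=0$, a contradiction.
\end{proof}

A linear relation between $A$ and $B$ on a set where $A$ is solid propagates to all points.

\begin{lemma}\label{lem:extension}
Suppose that $B$ follows $A$, that $A$ is solid on $S$, and that $L\in\R^{3\times3}$ satisfies $LA(p)\in\R\,B(p)$ for all $p\in S$. Then, for every point $q$ of the domain,
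\begin{equation}\label{eq:extension}
 \det\big[Lv,\ LA(q),\ B(q)\big]=0\quad\text{for all }v\in\R^3.
\end{equation}
If $L$ is invertible, then $B(q)\in\R\,LA(q)$.
\end{lemma}

\begin{proof}
Let $O\not\ni0$ be a non-empty open subset of the cone. Any plane that meets $O$ contains infinitely many non-parallel vectors of $O$ and thus has an infinite preimage. Let $v,w\in O$ be such that $v,w,A(q)$ are dependent. They are nonzero multiples of $A(p)$ and $A(p')$ for some $p,p'\in S$. Since $B$ follows $A$, the vectors $B(p),B(p'),B(q)$ are dependent, and hence $\det[Lv,Lw,B(q)]=0$. Choosing $w=v+tA(q)$ with a small $t\neq0$ yields \eqref{eq:extension} for $v\in O$, and by linearity for all $v$.

Let $L$ be invertible. If $A(q)\ne0$, the last claim follows from \eqref{eq:extension}. If $A(q)=0$, all $v,w\in O$ are allowed above, which forces $B(q)=0$.
\end{proof}

Since our kernels are only continuous, we use winding numbers in place of Jacobians.

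\begin{definition}[Essential map]
Let $U\subset\R^n$ be a ball. A continuous map $\psi\colon U\to\R^2$ is \emph{essential} if there are a closed curve $\gamma$ in $U$ and a point $w$ not on $\psi\circ\gamma$ around which $\psi\circ\gamma$ has nonzero winding number.
\end{definition}

The winding number does not change under small perturbations of $w$ or of the curve. If $K\subset U$ is convex and contains $\gamma$, then $\gamma$ is contractible in $K$, and therefore $w$ is an interior point of $\psi(K)$.

\begin{lemma}\label{lem:essential}
Let $k$ be admissible on a ball $U$. Let $f,h\colon U\to\R$ be continuous, $f$ non-constant, and $h$ nowhere zero. The set of points $q\in U$ for which $\big(f,\,k(\cdot,q)/h\big)$ is essential is non-empty and open.
\end{lemma}

This statement is close to results on stable values of coordinate projections in dimension theory \cite{DLR97}. A direct proof is given in Appendix~\ref{app:essential}. We also need the local form of the fundamental theorem of projective geometry.

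\begin{theorem}[see \cite{Shiffman95}]\label{thm:projective}
Let $W\subset\R^2$ be a disc and $F\colon W\to\R^2$ a continuous injective map that sends collinear points to collinear points. Then $F$ is the restriction of an invertible projective transformation.
\end{theorem}

For a map $A$ with positive components $A_1,A_2,A_3$, we write $\overline A=(A_2/A_1,\,A_3/A_1)$. Then $A$ is solid on $S$ if and only if $\overline A(S)$ has an interior point. The following consequence of Theorem~\ref{thm:projective} requires no injectivity and is derived in Appendix~\ref{app:projective}.

\begin{lemma}\label{lem:projective}
Let $U$ be a ball and $A,B\colon U\to(0,\infty)^3$ continuous. If $B$ follows $A$ and $\overline B$ is essential, then $A$ is solid on $U$ and there is an invertible matrix $L$ with $B(p)\in\R\,LA(p)$ for all $p\in U$.
\end{lemma}

\subsection{Local rigidity}

We first compare the kernels near the diagonal, where their values are positive.

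\begin{proposition}\label{pro:local}
Let $k$ and $\ell$ be normalized admissible kernels with positive values on a ball $U$. If $B_y$ follows $A_y$ on $U$ for all $y\in U^3$, then $k=\ell$ on $U\times U$.
\end{proposition}

\begin{proof}
Call $y\in U^3$ \emph{regular} if $A_y$ is solid on $U$ and there is an invertible $L$ such that $B_y(p)\in\R\,LA_y(p)$ on $U$. In this case, the entries of $y$ are distinct, $B_y$ is solid as well, and every permutation of $y$ is regular, with the rows and columns of $L$ permuted accordingly. For $y_1\ne y_2$ in $U$, define on $U$
\begin{equation*}
 \alpha=\frac{k(\cdot,y_2)}{k(\cdot,y_1)},\qquad\beta=\frac{\ell(\cdot,y_2)}{\ell(\cdot,y_1)},\qquad\Gamma_c=\beta^{-1}(c).
\end{equation*}
By (F1), $\beta$ is not constant.

\emph{Step 1: Every ball $U'\subset U$ on which $\beta$ is not constant contains a ball $V$ such that $(y_1,y_2,q)$ is regular for all $q\in V$.} Apply Lemma~\ref{lem:essential} to the kernel $\ell$ on $U'$, with $f=\beta$ and $h=\ell(\cdot,y_1)$, and then Lemma~\ref{lem:projective} on $U$.

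\emph{Step 2: Every non-empty open interval $J\subset\beta(U)$ contains a value $c$ such that $\alpha$ is constant on $\Gamma_c$.} The set $\beta^{-1}(J)$ is a countable union of balls, and $\beta$ cannot be constant on all of them. Step~1 and (F3) thus provide $c\in J$ and infinitely many $q\in\Gamma_c$ for which $(y_1,y_2,q)$ is regular. For such a $q$, let $\eta\ne0$ be the second row of the associated matrix $L$ minus $c$ times its first row. Then
\begin{equation*}
 \eta_1\,k(\cdot,y_1)+\eta_2\,k(\cdot,y_2)+\eta_3\,k(\cdot,q)=0\quad\text{on }\Gamma_c.
\end{equation*}
If $\eta_3\ne0$ for three of these points $q$, the restrictions of the three functions $k(\cdot,q)$ to $\Gamma_c$ lie in a space of dimension at most two. This contradicts (F1), as the points themselves belong to $\Gamma_c$. Hence, $\eta_3=0$ for some $q$, and $\alpha$ is constant on $\Gamma_c$.

\emph{Step 3: The matrix $L$ of a regular triple $y$ is diagonal.} The set $\overline{B_y}(U)$ contains an open rectangle $J\times J'$. For $c\in J$, the vectors $B_y(\Gamma_c)$ span the plane $\{v\mid v_2=c\,v_1\}$, so that the vectors $A_y(\Gamma_c)$ span the plane
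\begin{equation*}
 \{v\mid (Lv)_2=c\,(Lv)_1\}.
\end{equation*}
If $\alpha$ has the constant value $c'$ on $\Gamma_c$, this plane equals $\{v\mid v_2=c'v_1\}$. It then contains the third unit vector, that is, $L_{23}=c\,L_{13}$. By Step~2, this happens for more than one $c\in J$, and we obtain $L_{13}=L_{23}=0$. Applying the argument to the permutations of $y$ eliminates the other off-diagonal entries.

Steps~1 and~3 show that $\beta=\kappa\,\alpha$ for a constant $\kappa>0$. Evaluating this at $y_1$ and at $y_2$ gives $\ell(y_1,y_2)=\kappa\,k(y_1,y_2)$ and $k(y_1,y_2)=\kappa\,\ell(y_1,y_2)$. Thus, $\kappa=1$, and the kernels agree at $(y_1,y_2)$.
\end{proof}

\subsection{Global rigidity}

Away from the diagonal, kernels may vanish or change sign. We have to allow this even if we are only interested in positive kernels, since we will apply the result to conditional kernels.

\begin{theorem}[Nodal rigidity]\label{thm:nodal}
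Let $n\ge2$ and $d\ge3$, and let $k$ and $\ell$ be normalized admissible kernels with $\mathcal N_d(k)\subset\mathcal N_d(\ell)$. Then, for all $p,q,r\in\Omega$,
\begin{equation}\label{eq:nodal}
 |\ell(p,q)|=|k(p,q)|\quad\text{and}\quad\ell(p,q)\,\ell(q,r)\,\ell(r,p)=k(p,q)\,k(q,r)\,k(r,p).
\end{equation}
In particular, $k=\ell$ if both kernels have non-negative values.
\end{theorem}

\begin{proof}
Fix $p$ and $q$ and set $f=k(\cdot,q)$ and $g=\ell(\cdot,q)$. Choose a ball $U\ni p$ such that both kernels are positive on $U\times U$. By Lemma~\ref{lem:follow} and Proposition~\ref{pro:local}, they agree there.

For every $p'\in U\setminus\{p\}$, Lemma~\ref{lem:essential} yields $p''\in U$ such that $A_y$ is solid on $U$ for $y=(p,p',p'')$. Lemma~\ref{lem:extension} with $L=I$ gives $B_y(q)\in\R\,A_y(q)$, so $\big(g(p),g(p')\big)$ is a multiple of $\big(f(p),f(p')\big)$. If $f(p)=0$, then $g(p)=0$ and both identities in \eqref{eq:nodal} hold. Otherwise, $g=\lambda f$ on $U$, where $\lambda=g(p)/f(p)$, and we shrink $U$ so that $f$ has no zero in it.

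By (F1), the function $k(\cdot,y_1)/f$ is non-constant on $U$ for all $y_1\in U$ with at most one exception. For each such $y_1$, Lemma~\ref{lem:essential} yields $y_2\in U$ such that $A_y$ is solid on $U$ for $y=(y_1,y_2,q)$. On $U$, we have $B_y=LA_y$ with $L=\diag(1,1,\lambda)$. For the first unit vector $v$, equation \eqref{eq:extension} reads
\begin{equation*}
 0=\begin{vmatrix}1&f(y_1)&\lambda f(y_1)\\0&f(y_2)&\lambda f(y_2)\\0&\lambda&1\end{vmatrix}=(1-\lambda^2)\,f(y_2).
\end{equation*}
Thus, $\lambda=\pm1$, which proves the first identity for all pairs of points.

Since $L$ is now known to be invertible, Lemma~\ref{lem:extension} also gives $B_y(r)\in\R\,LA_y(r)$. Comparing the first and third components, we find
\begin{equation*}
 \lambda\,\ell(r,y_1)\,k(r,q)=k(r,y_1)\,\ell(r,q).
\end{equation*}
Let $y_1\to p$ and multiply by $\varepsilon\,k(p,q)$, where $\varepsilon=\pm1$ satisfies $\ell(r,q)=\varepsilon\,k(r,q)$. This is the second identity.
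\end{proof}

\begin{remark}
Both restrictions are necessary. For $d=2$ and positive $k$, the kernels $k$ and $k^2$ have the same nodal set by \eqref{eq:borchardt}. For $n=1$, the same holds for the $\sech$ kernel and all $d$.
\end{remark}

\section{Products and quotients and their properties}
\label{sec:quotients}

We now return to the construction of symmetric kernels. A single quotient can be handled for all admissible kernels. For several factors, we will assume analyticity.

\subsection{Quotients of continuous kernels}

Positive definiteness of the quotient removes the signs left undetermined in Theorem~\ref{thm:nodal}.

\begin{theorem}\label{thm:quotient}
Let $n\ge2$ and $d\ge3$, let $k$ and $\ell$ be admissible, and let $R$ be a quotient kernel for $(\ell,k)$. Then $k\sim\ell$ and
\begin{equation*}
 R(x,y)=v(x)\,v(y),\quad\text{where}\quad v(x)=\prod_{i=1}^d\sqrt{\frac{\ell(x_i,x_i)}{k(x_i,x_i)}}.
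\end{equation*}
\end{theorem}

\begin{proof}
Dividing $R$ by $v(x)\,v(y)$, we may assume that $k$ and $\ell$ are normalized, and we have to show that $k=\ell$ and $R=1$. Let $\phi$ be a feature map of $R$. Both determinants vanish at collisions, so that $\mathcal N_d(k)\subset\mathcal N_d(\ell)$ and \eqref{eq:nodal} holds.

Suppose first that $d=3$. For $x=(p,q,r)$ and $x'=(p',q,r)$ in $\X$, abbreviating $k_{pq}=k(p,q)$, we have
\begin{equation*}
 \det k[x,x']=k_{pp'}(1-k_{qr}^2)-k_{pq}\big(k_{qp'}-k_{qr}k_{rp'}\big)-k_{pr}\big(k_{rp'}-k_{rq}k_{qp'}\big).
\end{equation*}
We claim that, for $p'$ close to $p$, none of the three terms changes if we replace $k$ by $\ell$. For the first one, this follows from \eqref{eq:nodal} since $k_{pp'}$ and $\ell_{pp'}$ are positive. If $k_{pq}=0$, the second term vanishes for both kernels. Otherwise, the ratios $k_{pq}/k_{p'q}$ and $\ell_{pq}/\ell_{p'q}$ are positive for $p'$ near $p$ and hence equal, and the second term is this ratio times $k_{p'q}^2-k_{p'q}k_{qr}k_{rp'}$, to which \eqref{eq:nodal} applies. The third term is treated in the same way.

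Since $\det k[x,x]>0$, it follows that $R(x,x)=1$ for all $x\in\X$ and that $R(x,x')=1$ for $p'$ near $p$. Consequently,
\begin{equation*}
 \|\phi(x)-\phi(x')\|^2=R(x,x)-2R(x,x')+R(x',x')=0.
\end{equation*}
As a function of the first particle, $\phi$ is locally constant on the connected set $\Omega\setminus\{q,r\}$, and thus constant. The same holds for the other particles. Any two elements of $\X$ can be joined by moving one particle at a time, so $\phi$ is constant and $R=1$. That is, $k$ and $\ell$ have the same $3\times3$ minors. Their Gram matrices for four distinct points then have the same adjugate, therefore the same determinant, and therefore the same inverse. This proves $k=\ell$.

Now let $d>3$ and let $z$ be a collision-free $(d-3)$-tuple. By \eqref{eq:schur}, a positive multiple of $R\big((\cdot,z),(\cdot,z)\big)$ is a three-particle quotient kernel for $(\ell^z,k^z)$ on the connected set $\Omega_z$. The first part gives $k^z\sim\ell^z$, and Lemma~\ref{lem:conditioning} gives $k=\ell$. Thus, $R=1$ wherever $k_a\ne0$, which includes a neighborhood of the diagonal of $\X\times\X$. As above, $\phi$ is locally constant, and $R=1$ by (F2).
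\end{proof}

\subsection{Products and quotients of analytic kernels}

With several factors in the numerator, different parts of the nodal set of the denominator could be cancelled by different factors. We will show that this does not occur in the following class.

\begin{definition}[Analytic kernel]
An admissible kernel $k$ is called \emph{analytic} if $\widehat k$ is real analytic on $\{(p,q)\mid p\ne q\}$.
\end{definition}

No smoothness is required on the diagonal. The class contains the Gaussian, rational quadratic, and Mat\'ern kernels, including the Laplacian kernel for the Euclidean norm.

\begin{proposition}\label{pro:uncancelled}
Let $n\ge2$ and $d\ge3$, and let $k,\ell_1,\dots,\ell_m$, with $m\ge0$, be normalized analytic kernels such that $\ell_i\ne k$ for all $i$. Then there are $x,y\in\Omega^d$ with $x_1\notin\{y_1,\dots,y_d\}$ and
\begin{equation*}
 k_a(x,y)=0,\qquad\nabla_{x_1}k_a(x,y)\ne0,\qquad(\ell_i)_a(x,y)\ne0\quad\text{for all }i.
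\end{equation*}
\end{proposition}

\begin{proof}
If $d>3$, the functions $\widehat{k^z}(p,q)-\widehat{\ell_i^z}(p,q)$ are analytic on the connected set of collision-free $(d-1)$-tuples $(p,q,z)$. By Lemma~\ref{lem:conditioning}, none of them vanishes identically, so there is a tuple $z$ such that $k^z\not\sim\ell_i^z$ for all $i$. The conditional kernels are analytic on $\Omega_z$. In view of \eqref{eq:schur}, it suffices to consider $d=3$.

Choose a ball $U$ such that all the kernels are positive on $U\times U$. By the identity theorem, no $\ell_i$ coincides with $k$ there. Let $B^i_y$ be the map $B_y$ for the kernel $\ell_i$, and let $Y_i$ be the set of $y\in U^3$ for which the linear system
\begin{equation}\label{eq:cross}
 LA_y(p)\times B_y^i(p)=0\quad\text{for all }p\in U
\end{equation}
has a nonzero solution $L\in\R^{3\times3}$.

\emph{Step 1: The sets $Y_i$ are closed and nowhere dense.} Membership in $Y_i$ means that all $9\times9$ minors of \eqref{eq:cross} vanish. Each minor is a continuous function of $y$ and of nine points of $U$, and it is analytic where the twelve points are distinct. Hence, $Y_i$ is closed, and if it has an interior point, then $Y_i=U^3$ by (F2). Assume the latter. If $y$ is collision-free, then (F1) and analyticity imply that the values of $A_y$ on any non-empty open set span $\R^3$, and so do those of $B_y^i$. Thus, $LA_y\ne0$ on a non-empty open set. There, $B_y^i$ lies in the range of $L$, so $L$ is invertible. Equation \eqref{eq:cross} now shows that $B_y^i$ follows $A_y$ on $U$. If $y$ has a collision, this is trivially true. Proposition~\ref{pro:local} yields $\ell_i=k$ on $U\times U$, a contradiction.

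\emph{Step 2: Choice of coordinates.} By Lemma~\ref{lem:essential}, the image of $\overline{A_y}$ has an interior point for some collision-free $y\in U^3$. By Sard's theorem, its derivative has rank two at a point $p$ different from the $y_j$. By analyticity, such pairs $(p,y)$ form an open and dense subset of $U^4$. The same applies to each $\overline{B_y^i}$. We fix a pair for which all these derivatives have rank two and $y\notin Y_1\cup\dots\cup Y_m$. On a neighborhood $N\subset U\setminus\{y_1,y_2,y_3\}$ of $p$, there are analytic coordinates $(s,t)\in W\times T$ such that $\overline{A_y}(s,t)=s$. Here, $W$ is a disc and $T$ is a ball in $\R^{n-2}$ (a point if $n=2$). For $x_j=(s_j,t_j)$, the value $k_a(x,y)$ is a positive analytic function times the oriented area of the triangle $s_1s_2s_3$.

\emph{Step 3: Choice of $x$.} Consider the triples with $s_1=\theta s_2+(1-\theta)s_3$, parametrized by the connected set $W^2\times(0,1)\times T^3$. They all satisfy $k_a(x,y)=0$. Suppose that $(\ell_i)_a(x,y)$ vanishes for all parameters as well. By continuity and antisymmetry, $\overline{B_y^i}$ then maps any three points of $N$ with collinear $s$-coordinates to collinear points. Two points with the same $s$-coordinate can be combined with an arbitrary third point, and $\overline{B_y^i}(N)$ is not contained in a line. Therefore, $\overline{B_y^i}(s,t)=F(s)$ does not depend on $t$. By the rank condition, $F$ is injective on a smaller disc, where it is projective by Theorem~\ref{thm:projective}. Thus, \eqref{eq:cross} holds with an invertible $L$ near $p$, and by analyticity on $U$. This contradicts $y\notin Y_i$.

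Each $(\ell_i)_a(x,y)$ is hence a nonzero analytic function of the parameters. We choose parameters with $s_2\ne s_3$ for which none of them vanishes. The gradient of the oriented area with respect to $s_1$ is then nonzero.
\end{proof}

For an analytic kernel, $k_a\ne0$ almost everywhere. Given analytic kernels $k_1,\dots,k_m$, exponents $e_1,\dots,e_m\in\mathbb Z$, and a constant $C\ne0$, we can thus define almost everywhere
\begin{equation}\label{eq:product}
 R(x,y)=C\prod_{i=1}^m\big[(k_i)_a(x,y)\big]^{e_i}.
\end{equation}

\begin{theorem}\label{thm:products}
Let $n\ge2$ and $d\ge3$. Every function of the form \eqref{eq:product} has one of the following properties:
\begin{enumerate}[label=(\roman*),itemsep=0ex,topsep=1ex]
\item $R(x,y)=C\,v(x)\,v(y)$ for a positive continuous function $v$ on $\Omega^d$.
\item $R$ extends continuously to $\Omega^d\times\Omega^d$ and vanishes whenever $x$ or $y$ has a collision.
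\item $R$ is not locally integrable.
\end{enumerate}
In particular, $R$ does not extend to a universal kernel.
\end{theorem}

\begin{proof}
Normalizing the kernels produces a factor $v(x)\,v(y)$. After collecting equal kernels, we may assume that the $k_i$ are normalized and distinct and that all exponents are nonzero. If no factor remains, (i) holds. If all exponents are positive, (ii) holds.

Otherwise, apply Proposition~\ref{pro:uncancelled} with $k$ a kernel whose exponent is negative and with all the other kernels as the $\ell_i$. Near the resulting point, $|R|\ge c/|k_a|$ for some $c>0$. Moreover, $\nabla_{x_1}k_a$ is bounded there since $x_1$ stays away from the $y_j$. Moving $x_1$ in the direction of this gradient gives a short segment at whose endpoints $k_a$ has opposite signs. By continuity, every nearby parallel segment also contains a zero $\tau_0$ of $k_a$. In terms of the arc length $\tau$, we obtain $|R|\ge c'/|\tau-\tau_0|$ on it. Tonelli's theorem implies (iii).
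\end{proof}

\begin{remark}
Proposition~\ref{pro:uncancelled} fails for kernels that are merely smooth. Let $k$ be Gaussian and $\ell_i(p,q)=k(p,q)+f_i(p)f_i(q)$, where $f_1,\dots,f_{d+1}$ are bump functions with disjoint supports. No $\ell_i$ is equivalent to $k$. However, every $x\in\Omega^d$ misses one of the supports, so that $\mathcal N_d(k)\subset\bigcup_i\mathcal N_d(\ell_i)$.
\end{remark}

\section{Applications}
\label{sec:applications}

We now apply these results to the approximation of permanents, the existence of universal quotients, and fermionic density matrices.

\subsection{Approximation of the symmetric Gaussian kernel}

Let $g(p,q)=\exp\big(-\|p-q\|^2/(2\sigma^2)\big)$ and let $\delta\in(0,\infty]$ be the diameter of $\Omega$.

\begin{corollary}\label{cor:distance}
Let $n\ge2$ and $d\ge3$. Then
\begin{equation*}
 \min_R\|R-g_s\|_{L^\infty(\Omega^d\times\Omega^d)}=\frac12\Big(1-e^{-d\,\delta^2/(2\sigma^2)}\Big),
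\end{equation*}
where $R$ ranges over all functions \eqref{eq:product} with any number of analytic kernels. The minimum is attained by a constant.
\end{corollary}

\begin{proof}
Set $\mu=e^{-d\delta^2/(2\sigma^2)}$. Since $\mu\le g_s\le1$, the constant $(1+\mu)/2$ has error at most $(1-\mu)/2$. Conversely, suppose that $R$ has error $\varepsilon<1$. For $x=(p,\dots,p)$ and $y=(q,\dots,q)$, we have
\begin{equation*}
 g_s(x,x)=g_s(y,y)=1\quad\text{and}\quad g_s(x,y)=e^{-d\|p-q\|^2/(2\sigma^2)}.
\end{equation*}
Case (iii) of Theorem~\ref{thm:products} is excluded because $R$ is essentially bounded. In the other cases, $R$ extends continuously and the error bound holds at every point, which excludes (ii). In case (i),
\begin{equation*}
 (1-\varepsilon)^2\le R(x,x)\,R(y,y)=R(x,y)^2\le\big(g_s(x,y)+\varepsilon\big)^2.
\end{equation*}
Letting $\|p-q\|\to\delta$ gives $\varepsilon\ge(1-\mu)/2$.
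\end{proof}

For a quotient of two Gaussian determinants with different bandwidths, the proof of Theorem~\ref{thm:products} gives case (iii). Even the mean absolute error is then infinite, however small $\Omega$ is.

\subsection{Universal kernels from determinants}

Theorem~\ref{thm:quotient} and Example~\ref{ex:exact} together cover all values of $n$ and $d$.

\begin{corollary}\label{cor:dichotomy}
Admissible kernels on $\Omega\subset\R^n$ with a quotient kernel that extends to a universal kernel on $\Omega^d$ exist if and only if $n=1$ or $d\le2$.
\end{corollary}

This does not mean that universal symmetric kernels are expensive, since they can also be obtained from mean embeddings \cite{CS10}. Determinants remain usable, too, if we allow several factors and give up strict positive definiteness. The next example combines Borchardt's identity with a projection argument that goes back to R\'enyi and Heppes \cite{Heppes56}.

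\begin{example}
Choose $M=(n-1)d+1$ vectors $\theta_\nu\in\R^n$, any $n$ of which are independent. The kernels $k_\nu(p,q)=\sech\big(\theta_\nu^\top(p-q)\big)$ are not strictly positive definite for $n\ge2$. By \eqref{eq:borchardt}, almost everywhere
\begin{equation*}
 \prod_{\nu=1}^M\frac{(k_\nu^2)_a(x,y)}{(k_\nu)_a(x,y)}=\prod_{\nu=1}^M\per k_\nu[x,y].
\end{equation*}
The right-hand side is universal. To see this, suppose that two different multisets of $d$ points have the same $M$ projections. Remove their common points and take a remaining point $p$ of the first. For each $\nu$, a remaining point $q$ of the second satisfies $\theta_\nu^\top(p-q)=0$. Some $q$ occurs $n$ times, so $p=q$, a contradiction. For compact $K\subset\Omega$, the projections thus embed $K^d/S_d$ into $(I^d/S_d)^M$, where $I$ is a compact interval and $S_d$ the symmetric group. Tensor products of universal kernels and their restrictions to compact subsets are universal, which proves the claim. Hence, strict positive definiteness cannot be omitted in Theorem~\ref{thm:products}. \exampleSymbol
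\end{example}

\subsection{Nodes of fermionic density matrices}

Up to normalization, the thermal density matrix of $d$ non-interacting spinless fermions is $k_a$, where $k$ is the heat kernel of the single-particle Hamiltonian. Its nodes serve as constraints in path integral Monte Carlo \cite{Ceperley91}. Suppose that two heat kernels are admissible and positive, and that $n\ge2$ and $d\ge3$. By Theorem~\ref{thm:nodal}, the nodal set of one is contained in that of the other if and only if the kernels are equivalent. In particular, such a system has the nodes of free particles exactly when its heat kernel is $u(p)\,u(q)$ times a Gaussian kernel for a positive function $u$. By Mehler's formula, the isotropic harmonic oscillator is an example.

\section{Conclusion}
\label{sec:conclusion}

We showed that, for at least three particles in at least two dimensions, an admissible kernel is determined up to rescaling and signs by its nodal set. As a result, a quotient of two Slater determinants is a kernel only if it has rank one. For analytic kernels, additional factors do not help. The exact formulas for two particles and for particles on a line therefore have no counterpart in this setting.

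Several questions remain. We did not classify the quotient kernels for $n=1$, and we do not know whether a product of several quotients of non-analytic admissible kernels can be universal for $n\ge2$ and $d\ge3$. It would also be interesting to allow a sum of Slater determinants in the numerator. Sums of $m$ rescaled copies of the denominator produce quotients of rank $m$, and we do not know whether a finite sum can produce infinite rank. Finally, a stable version of Theorem~\ref{thm:nodal} would quantify how much the nodes of two different systems must differ.

\appendix

\section{Essential maps from kernel sections}
\label{app:essential}

We prove Lemma~\ref{lem:essential}. The set in question is open because $k$ is continuous and winding numbers are stable. It remains to find one element.

The countably many functions $g_q=k(\cdot,q)/h$, with $q\in U\cap\mathbb Q^n$, separate the points of $U$. Otherwise, $k(p,\cdot)/h(p)=k(p',\cdot)/h(p')$ on $U$ for some $p\ne p'$, contrary to (F1).

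Choose a closed two-dimensional disc $K\subset U$ on which $f$ is not constant. For every $c$ strictly between the minimum and maximum of $f$ on $K$, the compact set $K\cap f^{-1}(c)$ disconnects $K$. A compact totally disconnected set is zero-dimensional and cannot disconnect a disc \cite[Chapter~IV]{HW41}. The level set hence has a connected subset containing two different points $p_c$ and $p_c'$. After labeling them suitably, we find a rational point $q$, a rational number $b$, and balls $N\ni p_c$ and $N'\ni p_c'$ in $U$ with rational centers and radii such that
\begin{equation*}
 g_q<b\ \text{ on }N\quad\text{and}\quad g_q>b\ \text{ on }N'.
\end{equation*}
There are uncountably many levels $c$ but only countably many choices of $(q,b,N,N')$. Thus, two levels $c_1<c_2$ share the same choice. Fix $c_0\in(c_1,c_2)$.

The points $p_{c_1}$ and $p'_{c_1}$ lie in one component of the open set $\{f<c_0\}$, and the points $p_{c_2}$ and $p'_{c_2}$ in one component of $\{f>c_0\}$. We can therefore form a closed curve that runs from $p_{c_1}$ to $p'_{c_1}$ in $\{f<c_0\}$, to $p'_{c_2}$ in $N'$, to $p_{c_2}$ in $\{f>c_0\}$, and back to $p_{c_1}$ in $N$. The map $(f,g_q)$ sends these four arcs into the open half-planes to the left of, above, to the right of, and below $(c_0,b)$, respectively. The winding number around this point is $-1$. \qed

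\section{Projective transformations without injectivity}
\label{app:projective}

We prove Lemma~\ref{lem:projective}. Since $B$ follows $A$, whenever the preimage of a line under $\overline A$ is infinite, $\overline B$ maps this preimage into a line.

\emph{Step 1: If $\overline A(p)=\overline A(p')$, then $\overline B(p)=\overline B(p')$.} Otherwise, let $\Lambda$ be the line through $\overline B(p)$ and $\overline B(p')$. Since $\overline B(U)$ has interior points, there is a ball $U'\subset U$ with $\overline B(U')\cap\Lambda=\emptyset$. Some line through $\overline A(p)$ has infinitely many preimages in $U'$. This is clear if $\overline A$ equals $\overline A(p)$ throughout $U'$. If not, apply (F3) to a continuous branch of the polar angle of $\overline A(\cdot)-\overline A(p)$ on a smaller ball. The map $\overline B$ sends these preimages, together with $p$ and $p'$, into a single line. That line must be $\Lambda$, a contradiction.

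Let $\gamma$ and $w$ be as in the definition of an essential map, and let $K\subset U$ be a closed ball containing $\gamma$. By Step~1, $\overline B=F\circ\overline A$ on $K$ for a map $F\colon\overline A(K)\to\R^2$, which is continuous since $K$ is compact. Let $E$ be the interior of $\overline A(K)$. On every disc $W\subset E$, the map $F$ preserves collinearity, because lines that meet $W$ have infinite preimages.

\emph{Step 2: If $F$ is not injective on a disc $W\subset E$, then $F(W)$ is a null set.} Let $F(s)=F(s')$ with $s\ne s'$ in $W$. Let $G$ be the open set of points $t\in W$ that are not on the line $ss'$ and satisfy $F(t)\ne F(s)$. Then $F(W\setminus G)$ is contained in a line. For $t\in G$, let $\Lambda(t)$ be the line through $F(s)$ and $F(t)$. If two points of $G$ are collinear with $s$ or with $s'$, they have the same $\Lambda$. For $t'$ close to $t\in G$, the lines $st$ and $s't'$ meet at a point close to $t$, which thus lies in $G$. It follows that $\Lambda$ is locally constant on $G$. Hence, $F(W)$ is covered by countably many lines.

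\emph{Step 3: $F$ is injective on some disc $W\subset E$.} Assume the contrary, which includes the case that $E$ is empty. By Step~2, $F(E)$ is a null set, and after moving $w$ slightly we have $w\notin F(E)$. Extend $F$ continuously to $\R^2$ by Tietze's theorem. The curve $\overline A\circ\gamma$ lies in the open set $O=\{s\in\R^2\mid F(s)\ne w\}$. A point outside $O$ does not belong to $E$, so $\overline A\circ\gamma$ has winding number zero around it. A closed curve in an open subset of $\R^2$ whose winding number vanishes around every point of the complement is null-homologous in that subset \cite[Chapter~6]{Fulton95}. Applying $F$, we conclude that $\overline B\circ\gamma$ is null-homologous in $\R^2\setminus\{w\}$, contrary to the choice of $\gamma$ and $w$.

By Theorem~\ref{thm:projective}, $F$ is given on $W$ by an invertible matrix $L$ acting on homogeneous coordinates. On $S=K\cap\overline A^{\,-1}(W)$, the map $A$ is solid and $LA(p)\in\R\,B(p)$. Lemma~\ref{lem:extension} completes the proof. \qed

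\end{document}
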